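# Quantum Look-ahead Can Beat Grover Search in Partially Observable Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a partially observable environment can choose its next action by simulating $H$ steps ahead. Cunha, Ramôa, Sequeira, de Oliveira and Barbosa accelerated this computation with quantum rejection sampling. With $A$ actions and $\Omega$ observations, their bound for accuracy $\epsilon$ exceeds $A^H\Omega^{H-1}/\epsilon^2$ by a high power of the number of states.

For fixed $H$, we give a gate-efficient quantum planner that makes $\tilde O(A^{H/2}\Omega^{(H-1)/2}/\epsilon)$ simulator calls, independently of the number of states. We then show that the factor $A^{H/2}$, the cost of Grover search over action sequences, can be beaten. For $A\le\Omega$ and inverse-polylogarithmic accuracy, $\tilde O(A^{(3H+2)/8}\Omega^{(H-1)/2})$ calls suffice, whereas the classical complexity is $\tilde\Theta(A\Omega^{H-1})$.

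Finally, for $A\le\Omega$ and small $\epsilon$, every quantum planner needs $A^{H/4}\Omega^{(H-1)/2}/\epsilon$ calls, up to logarithms. This determines the exponents of $\Omega$ and $\epsilon$, and rules out a general quadratic speed-up.

## 1. Introduction

Model-based reinforcement learning relies on planning: the agent uses a model of its environment to compare the consequences of its actions. When the state is hidden, the model is a partially observable Markov decision process (POMDP). Each imagined future must then be conditioned on the observations received along it. A given sequence of observations is usually unlikely, so this conditioning is expensive.

Cunha et al. [1] represent the POMDP by a dynamic decision network (DDN) and update beliefs by the quantum rejection sampling of Low, Yoder and Chuang [2]. Their main theorem bounds the cost of one decision by

$$
\tilde O\Big(N2^M(A\Omega)^{H-1}\big(A+(R+\Omega)^2S^{2H-2}q_l\big)\,S^{2T}\epsilon^{-2}\Big). \tag{1}
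$$

Here $S$ and $R$ count states and rewards, and $T$ is the number of decisions to be made. The network has $N$ variables with at most $M$ parents each, and the theorem is stated for $2^M\approx M$. The factor $q_l$ sums $p^{-1/2}$ over the observation probabilities $p$ in the look-ahead tree. Only this factor benefits from the quantum subroutine, and the comparison is with the classical version of the same algorithm.

We improve (1) and compare quantum planners with all classical ones. The table gives our bounds on simulator calls for fixed $H$, without logarithmic factors.

| Result | Calls | Range |
|---|---|---|
| Classical, upper and lower bound | $A\,\Omega^{H-1}$ | $A\le\Omega$, $\epsilon=\log^{-3}\Omega$ |
| Quantum, gate-efficient | $A^{H/2}\,\Omega^{(H-1)/2}/\epsilon$ | all $A,\Omega,\epsilon$ |
| Quantum, beyond Grover search | $A^{(3H+2)/8}\,\Omega^{(H-1)/2}$ | $A\le\Omega$, $\epsilon\ge1/\mathrm{polylog}\,\Omega$ |
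| Quantum, lower bound | $A^{H/4}\,\Omega^{(H-1)/2}/\epsilon$ | $A\le\Omega$, $\epsilon\le c/\log^2\Omega$ |

The second row deletes every term of (1) involving $S$, $R$, $T$ or $q_l$, and takes the square root of the remaining number of calls. Even so, for $A=\Omega$ it grows by a factor $A$ per step of the horizon, just as the classical cost does. The third row lowers this growth rate to $A^{7/8}$. The fourth shows that it cannot fall below $A^{3/4}$.

*Paper structure.* Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes the planners, Section 5 states the complexity bounds, and Section 6 concludes. The proofs are in Appendices A–C.

## 2. Related work

One line of work applies amplitude amplification to Bayesian inference [2] and to POMDP belief updates [1], recently also on hardware [3]. It speeds up individual updates. Our planners compute no updated belief inside the look-ahead tree.

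A second line develops quantum multilevel Monte Carlo for nested expectations [4, 5] and for functionals of distributions [7]. Raat et al. [6] combine it with search, and evaluate games with $H$ decision layers in $\tilde O(A^{H/2}/\epsilon)$ queries. They assume that the children of a chance node can be sampled directly, which is the expensive step in a POMDP. Our first planner adapts the multilevel idea to unnormalized values. Our second planner goes below the exponent $H/2$ that such combinations give.

On the classical side, we use the scenarios of Ng and Jordan [8] and the trajectory trees of Kearns, Mansour and Ng [9]. Weighted particle planners [10] avoid a dependence on $\Omega$ under a bound on likelihood ratios, which we do not assume. Our random filters are modelled on precision sampling [11].

The second planner borrows two ideas of Belovs: hiding a certificate among randomly loaded data [12], and integrating over sampling rates, as in his group testing algorithm [13]. The new step is to nest them through many decision layers.

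Finally, fourth-root lower bounds of a similar shape were proved for surjectivity by Bun, Kothari and Thaler [14], using dual polynomials. Moment matching is a standard source of hard distributions, also in the quantum setting [15]. We combine it with Baran's growth bound for polynomials on a simplex [16].

## 3. Background

### 3.1 POMDPs and the look-ahead problem

Let $A,\Omega,H\ge2$ and $0<\epsilon\le1$. The hidden state is drawn from the agent's current belief. At step $k$, a policy chooses an action $a_k$ from the earlier actions and observations. The environment then produces an observation $o_k$ and a reward $r_k$. Rewards are scaled so that the return $\sum_{k=1}^H\gamma^{k-1}r_k$ lies in $[0,1]$.

Let $Q(a)$ be the largest expected return of a policy with first action $a$. The *look-ahead problem* is to output, with probability at least $2/3$, an action satisfying
$$Q(a)\ge\max_{a'}Q(a')-\epsilon.$$
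For an infinite discounted horizon, one adds the same truncation error as in [1]. The notation $\tilde O$ hides polylogarithmic factors with $H$ fixed, and $[\cdot]$ denotes an indicator.

### 3.2 Dynamic decision networks as simulators

A *simulator* consists of two deterministic maps. The first turns a random string into a state drawn from the current belief. The second turns a state, an action and a random string into the next state, observation and reward. A *call* evaluates either map on any argument, and quantum calls may be made in superposition. For a DDN with $N$ binary variables and at most $M$ parents each, reversible table look-up implements a call with $\tilde O(N2^M)$ gates.

A *scenario* consists of the $H+1$ random strings for one run and a uniform number $u\in[0,1]$. Together with an action sequence, it determines all observations and rewards. It *succeeds* if the return is at least $u$. Expected returns are therefore success probabilities.

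### 3.3 Quantum tools

We use the following results. Each algorithm succeeds with probability at least $2/3$.

**(Q1) Mean estimation** [17]. Suppose a circuit generates a real random variable with unknown standard deviation $\sigma$. Then $O(n)$ runs of the circuit and its inverse estimate the mean within $\sigma/n$.

**(Q2) Maximum finding** [18, 6]. Suppose a circuit controlled on $a\in\{1,\dots,A\}$ estimates $x_a\in[0,1]$ within $\delta$. Then $\sqrt A\,\mathrm{polylog}(A/\delta)$ runs estimate $\max_a x_a$ within $O(\delta)$ and find an $O(\delta)$-optimal index. This is binary search on a threshold with amplitude amplification.

**(Q3) Dual adversary bound** [19]. Let $f$ be a partial Boolean function of a string over a finite alphabet. Suppose there are vectors with
$$\sum_{e:\,X_e\ne Y_e}\langle u_{X,e},v_{Y,e}\rangle=1\quad\text{whenever }f(X)=1,\ f(Y)=0,$$
and with $\sum_e\|u_{X,e}\|^2\le C$ and $\sum_e\|v_{Y,e}\|^2\le C$. Then $O(C)$ quantum queries compute $f$.

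**(Q4) Composition** [19]. Up to constant factors, the OR of $n$ copies of such an $f$ on disjoint inputs needs $\sqrt n$ times as many quantum queries as $f$.

**(Q5) Polynomials** [20, 21]. The acceptance probability of a $T$-query algorithm has degree at most $2T$ in the indicators $[X_e=\tau]$. A polynomial that approximates OR on $n$ bits within $0.4$ has degree at least $c\sqrt n$, for an absolute constant $c>0$.

The routines (Q1) and (Q2) have polylogarithmic gate overhead. Taking medians reduces an estimator's failure probability to $\zeta$ at a factor $O(\log(1/\zeta))$ in cost. Its circuit is then within $O(\sqrt\zeta)$, in operator norm, of one that never fails. At logarithmic cost, we may therefore treat inner estimators as never failing.

## 4. Quantum POMDP look-ahead

### 4.1 Look-ahead without belief updates

For a history $h=(a_1,o_1,\dots,a_{H-1},o_{H-1})$, let $W(h,a_H)$ be the probability that a scenario run with these actions produces these observations and succeeds. Extend $W$ to shorter histories by

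$$
W(h)=\max_aW(h,a),\qquad W(h,a)=\sum_oW(h,a,o). \tag{2}
$$

This is the Bellman recursion multiplied by the probability of the observations in $h$, so $Q(a)=W(\emptyset,a)$.

The first planner estimates $\sqrt W$ recursively. On this scale, (2) alternates maxima with Euclidean norms. Maxima are handled by (Q2), and norms by the next lemma.

**Lemma 4.1.** *Let $x_1,\dots,x_\Omega\in[0,1]$ and $0<\delta\le1$. Suppose that, for each $\delta'\in[\delta/16,1]$, a circuit controlled on $o$ estimates $x_o$ within $\delta'$ at cost $c/\delta'$. Then $(\Omega^{-1}\sum_ox_o^2)^{1/2}$ can be estimated within $\delta$ at cost $(c/\delta)\,\mathrm{polylog}(2/\delta)$.*

### 4.2 The filtered look-ahead tree

The second planner shares simulations between branches. Assume $A\le\Omega$ and put
$$\Lambda=H\log_2(A\Omega)/\epsilon .$$
Fix a first action $a_1$ and a threshold $\theta\in[\epsilon/4,1]$. We build a random monotone formula that compares $Q(a_1)$ with $\theta$. Set

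$$
\delta=\frac{\epsilon}{100H},\qquad \kappa=\frac{\eta\delta}{\Omega},\qquad \ell=1+\ln\frac1\kappa,\qquad \theta_k=\theta\Big(\frac\delta\Omega\Big)^{k-1},
$$

where $\eta=\Lambda^{-O(1)}$ is small enough that $2\eta\ell^2\le\delta^2$.

A *filter* assigns to each observation $o$ the number $\phi(o)=\min(1,\kappa/u_o)$, with the $u_o$ independent and uniform on $(0,1]$. Thus $\Pr[\phi(o)\ge t]=\kappa/t$ for $\kappa\le t\le1$, and $\mathbb E\phi(o)=\kappa\ell\le1/\Omega$.

The tree depends on an integer $K$. Its root is an action node of stage 1, labelled $a_1$.

- An action node of stage $k<H$ has $K$ children. These are decision nodes of stage $k+1$, each with an independent filter.
- A decision node has $A$ children, one action node of the same stage for each action.
- An action node of stage $H$ has $K$ leaves.

Draw $K$ batches of $n=\lceil1/\theta_H\rceil$ independent scenarios. Every scenario reaches the root. At an action node of stage $k<H$, it produces an observation $o_k$ under the actions on the path. It enters a child with filter $\phi$ if an independent uniform coin, drawn in advance, is at most $\phi(o_k)$. It then reaches all $A$ action nodes of that child.

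Truth values are assigned from the bottom.

- Leaf $i$ of a stage-$H$ action node is true if some scenario of batch $i$ reaches that node and succeeds.
- A stage-$H$ action node is true if its number of true leaves exceeds a cut-off, fixed in Appendix B.1.
- A decision node is the OR of its children.
- An earlier action node is true if at least $\eta K$ of its children are true.

**Lemma 4.2.** *For a suitable $K=\Lambda^{O(1)}$, the following hold together with probability at least $0.9$.*

1. *The root is true if $Q(a_1)\ge\theta+\epsilon/8$, and false if $Q(a_1)\le\theta-\epsilon/8$.*
2. *At most $B=\Lambda^{O(H)}\Omega^{H-1}$ pairs consist of a scenario and an action node that it reaches.*
3. *Every scenario reaches at most $\Lambda^{O(H)}$ decision nodes.*

A classical planner can evaluate the formula by following every scenario. A quantum planner can use the fact that one pass over the scenarios serves many branches. Informally, it keeps data on about $\sqrt A$ random actions at each decision node. Loading the data costs a factor $A^{1/4}$, and so does the remaining search. In the nested construction, at most half of the intermediate decision layers lose this gain and cost $A^{1/2}$.

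**Lemma 4.3.** *Fix the filters, coins and scenarios, and let $k=H-2$. There is a bounded-error quantum algorithm that computes the value of the root whenever parts 2 and 3 of Lemma 4.2 hold. Its number of calls is*
$$\Lambda^{O(H)}\,\Omega^{(H-1)/2}A^{1/2+(k+\lfloor k/2\rfloor)/4}.$$

## 5. Complexity analysis

Complexities are worst-case over all finite state spaces. In the lower bounds, $c_H>0$ and $\Omega_H$ are constants that depend only on $H$.

### 5.1 Classical and quantum complexity

**Theorem 5.1.** *For $A\le\Omega$, a classical planner solves the look-ahead problem with $\Lambda^{O(H)}A\Omega^{H-1}$ calls. If also $\Omega\ge\Omega_H$ and $\epsilon\le c_H/\log^2\Omega$, every classical planner needs more than $(A-1)\Omega^{H-1}/100$ calls.*

**Theorem 5.2.** *The look-ahead problem has quantum algorithms with the following costs.*

*(a) For all $A$ and $\Omega$, it can be solved with*
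$$\big(H\log(A\Omega/\epsilon)\big)^{O(H)}\;\frac{A^{H/2}\,\Omega^{(H-1)/2}}{\epsilon}$$
*calls. For a DDN, the number of gates is larger by a factor $\tilde O(N2^M)$.*

*(b) For $A\le\Omega$, it can be solved with*
$$\Lambda^{O(H)}\;A^{(3H+2)/8}\,\Omega^{(H-1)/2}$$
*calls.*

The exponent of $A$ in (b) is smaller than $H/2$ for every $H\ge3$. Part (b) bounds calls only, and we make no claim about its gate count.

The factor $S^{2T}$ in (1) comes from resampling the agent's belief between decisions. To avoid it, apply Bayes' rule exactly after each real step, using $O(NS^2)$ arithmetic operations. Even if the resulting belief has no compact form, a table samples it with $\tilde O(S)$ gates. Part (a) then holds at every decision with $\tilde O(N2^M+S)$ gates per call, independently of $T$.

### 5.2 Limits of the quantum advantage

**Theorem 5.3.** *Let $A\le\Omega$, $\Omega\ge\Omega_H$ and $\epsilon\le c_H/\log^2\Omega$. Every quantum planner needs at least*
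$$c_H\,\frac{A^{H/4}\,\Omega^{(H-1)/2}}{\epsilon\log^2\Omega}$$
*calls, even if the last decision offers only two actions.*

For bounded $A$, Theorem 5.2(a) is therefore optimal up to logarithms, jointly in $\Omega$ and $\epsilon$. Combining the three theorems gives the following.

**Corollary 5.4.** *Fix $H$, let $A\le\Omega$ and $\epsilon=\log^{-3}\Omega$, and let $\Omega\to\infty$. Let $\mathsf C$ and $\mathsf Q$ be the optimal classical and quantum numbers of calls. Up to polylogarithmic factors,*
$$A^{(H-2)/4}\sqrt{\mathsf C}\ \le\ \mathsf Q\ \le\ A^{(3H-2)/8}\sqrt{\mathsf C}.$$
*In particular, if $A=\Omega$ and $\mathsf C=\mathsf Q^\beta$, then*
$$\frac{8H}{7H-2}-o(1)\le\beta\le\frac{4H}{3H-2}+o(1).$$

Cunha et al. place the analogous exponent for their two algorithms in $[1,2]$. For optimal algorithms with $A=\Omega$, the corollary excludes both ends when $H\ge3$. Its interval tends to $[8/7,4/3]$ as $H$ grows.

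The fourth root in Theorem 5.3 can be exact. If the last decision is binary, the factor $A^{1/2}$ in Lemma 4.3 disappears (Appendix B.3). For $H=3$, that problem has quantum complexity $\tilde\Theta(A^{3/4}\Omega)$ in the regime of the corollary.

## 6. Conclusion

The number of simulator calls in quantum look-ahead need not depend on the number of states. Its optimal dependence on observations and accuracy is $\Omega^{(H-1)/2}/\epsilon$. When $A\le\Omega$, sharing simulations reduces the dependence on actions below the Grover exponent, but a general quadratic speed-up is impossible.

We have not determined the exponent of $A$ per step, which lies between $1/4$ and $3/8$. A gate-efficient version of Theorem 5.2(b), and sharp bounds for $A>\Omega$, also remain open. Our lower bounds treat the simulator as a black box over a large state space. They do not restrict planners that exploit the structure of a particular network.

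## Appendix A. Look-ahead without belief updates

Symbols introduced in an appendix are local to it.

**Proof of Lemma 4.1.** Let $\rho^2=\Omega^{-1}\sum_ox_o^2$ and $I=\lceil\log_2(4/\delta)\rceil$. For $1\le i\le I$, shift and clip an estimate of $x_o$ to obtain $X_i\ge0$ with $x_o-2^{-i}\le X_i\le x_o$. This costs $O(c2^i)$. Put $X_0=0$.

Draw $o$ uniformly and let $Y_i=X_i^2-X_{i-1}^2$. Then $|Y_i|\le4x_o2^{-i}$, so $Y_i$ has standard deviation at most $4\rho2^{-i}$. By (Q1) with $n_i=\lceil8I2^{-i}/\delta\rceil$, we estimate $\mathbb EY_i$ within $\rho\delta/(2I)$. Moreover,
$$0\le\rho^2-\sum_i\mathbb EY_i=\rho^2-\mathbb EX_I^2\le2\rho2^{-I}\le\rho\delta/2 .$$
The sum $\hat m$ of the estimates, clipped at zero, thus satisfies $|\hat m-\rho^2|\le\rho\delta$. Hence $|\sqrt{\hat m}-\rho|\le\delta$. Before error reduction, the cost is $\sum_iO(n_ic2^i)=O(cI^2/\delta)$. ∎

**Proof of Theorem 5.2(a).** We show, from the leaves upwards, that $\sqrt W$ can be estimated within $\delta$ at cost $c/\delta$, where $c$ depends on the level.

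At a leaf, $W$ is the mean of a bit generated by $H+1$ calls, with standard deviation at most $\sqrt W$. By (Q1), $O(1/\delta)$ runs estimate $W$ within $\delta\sqrt W$, and hence $\sqrt W$ within $\delta$. So $c=O(H)$.

A maximum in (2) multiplies $c$ by $\sqrt A$ and logarithms, by (Q2). A sum multiplies it by $\sqrt\Omega$ and logarithms, by Lemma 4.1 with accuracy $\delta/\sqrt\Omega$. There are $H$ maxima and $H-1$ sums. Every requested accuracy is at least $\epsilon\,\Omega^{-O(H)}$, so every logarithm is $O(H\log(A\Omega/\epsilon))$.

At the root we obtain an action whose $\sqrt Q$ is within $\epsilon/2$ of the largest. Since $Q\le1$, it is $\epsilon$-optimal. The gate bound follows from Sections 3.2 and 3.3. ∎

## Appendix B. The filtered look-ahead tree

### B.1 Correctness and size

**Lemma B.1.** *Let $U_o\ge0$ have sum $U>0$, and let $\delta/(2\Omega)\le\tau/U\le2\delta/\Omega$. With $m=\kappa U/\tau$,*
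$$\Pr\big[\max_o\phi(o)U_o\ge\tau\big]\ge(1-3\delta)m,\qquad\Pr\Big[\sum_o\phi(o)U_o\ge\tau\Big]\le(1+3\delta)m .$$

*Proof.* Put $Y_o=\phi(o)U_o/\tau$, and note that $m\le2\eta$. If $U_o\ge\tau$, then $\Pr[Y_o\ge1]=\kappa U_o/\tau$. The other $U_o$ sum to at most $\Omega\tau\le2\delta U$. By independence and inclusion–exclusion, the first probability is at least $(1-2\delta)m-m^2/2\ge(1-3\delta)m$.

For the second, a union bound gives $\Pr[\max_oY_o\ge1-\delta]\le m/(1-\delta)$. If all $Y_o<1-\delta$ and $\sum_oY_o\ge1$, then $\sum_{o\ne o'}Y_oY_{o'}\ge\delta$. By independence and Markov's inequality, this has probability at most $(m\ell)^2/\delta\le\delta m$. ∎

**Proof of Lemma 4.2.** *Filtered values.* Let $v$ be an action node of stage $k$, with filters $\phi_1,\dots,\phi_{k-1}$ on its path. Define
$$U(v)=\max\ \mathbb E\Big[\prod_{i<k}\phi_i(o_i)\cdot[\text{success}]\Big].$$
The expectation is over a scenario. The first $k$ actions are those of $v$, and the maximum is over continuation policies that see only $o_k,o_{k+1},\dots$. At the root, $U=Q(a_1)$. For a decision node, let $U$ be the maximum over its children.

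For $k<H$, let $U_o$ be the same maximum with the extra factor $[o_k=o]$. A continuation can be chosen separately for each $o$, so $U(v)=\sum_oU_o$. A child $u$ with filter $\phi$ must use one continuation for all $o$, so

$$
\max_o\phi(o)U_o\le U(u)\le\sum_o\phi(o)U_o . \tag{3}
$$

Put $g_k=e^{6\delta(H-k+1)}$. Call a node of stage $k$ *high* if $U\ge\theta_kg_k$, and *low* if $U\le\theta_k/g_k$. It is *wrong* if it is high and false, or low and true.

*The last stage.* Given the filters, the $K$ leaves of a stage-$H$ action node $v$ are independent. Each is true with probability $1-(1-U(v))^n$. On $[0,2\theta_H]$, this function of $U(v)$ has derivative at least $1/(16\theta_H)$. Its values at $\theta_H/g_H$ and $\theta_Hg_H$ therefore differ by at least $\delta/2$.

Take the cut-off to be $K$ times their midpoint. There are at most $(AK)^H$ such nodes. By Hoeffding's inequality, for a large enough $K=\Lambda^{O(1)}$, none is wrong with probability $0.99$.

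On this event, monotonicity places the root's value between its values under two ideal rules. One rule declares a stage-$H$ action node true exactly when it is high. The other does so exactly when it is not low.

*Earlier stages.* Fix either ideal rule. We claim that, given the filters above it, any action node is wrong with probability at most $\zeta=\eta\delta/A$. This is clear at stage $H$. Let $v$ have stage $k<H$. Given the filters above $v$, its children are independent.

Suppose $v$ is high. Scale the $U_o$ down to have sum $\theta_kg_k$, and apply (3) and Lemma B.1 with $\tau=\theta_{k+1}g_{k+1}$. A high child is true unless its best action node is wrong. So each child is true with probability at least
$$\eta e^{6\delta}(1-3\delta)-\zeta\ge\eta(1+\delta).$$

Suppose $v$ is low. Increase the $U_o$ to have sum $\theta_k/g_k$, and take $\tau=\theta_{k+1}/g_{k+1}$. A low child is false unless one of its $A$ action nodes is wrong. So each child is true with probability at most
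$$\eta e^{-6\delta}(1+3\delta)+A\zeta\le\eta(1-\delta).$$

Chernoff's bound proves the claim once $K\ge C\log(1/\zeta)/(\eta\delta^2)$. Since $g_1\le1+\epsilon/8$, part 1 fails with probability at most $0.01+\zeta$.

*Size.* For a fixed scenario, the entry tests at different decision nodes are independent, and each passes with probability at most $1/\Omega$. The expected number of action nodes reached is therefore at most
$$\sum_{k=1}^H(AK/\Omega)^{k-1}\le HK^{H-1}.$$
There are $Kn\le\Lambda^{O(H)}\Omega^{H-1}$ scenarios. Markov's inequality gives part 2 with probability $0.99$.

Now fix a scenario and a decision node, or the root. The number of next-stage entry tests that it passes below this node is binomial with mean at most $K$. It exceeds $t\ge6K$ with probability at most $2^{-t}$. A union bound over at most $Kn(AK)^H$ pairs shows that, with probability $0.99$, all these numbers are $\Lambda^{O(1)}$. This gives part 3. ∎

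### B.2 Kernels and costs

A nonconstant threshold function of $K$ bits has a binary AND/OR formula of depth $O(\log K)$ [22]. Substitute such formulas for the action nodes, and duplicate subformulas to obtain a tree. Its depth is $O(H\log K)$, and each original node has $K^{O(H)}$ copies.

The copies of decision nodes are called *wide gates*. Those of stage $H$ are *terminal*. The leaves below one terminal gate form a *group*.

Let $x,y,z$ range over all Boolean assignments to the leaves, and let $x_v$ be the value of gate $v$ under $x$. Matrices are indexed by pairs $(x,y)$. All their products and exponentials are entrywise.

A *kernel* is a matrix $G(x,y)=\langle\psi(x),\psi(y)\rangle$ with real unit vectors $\psi(z)$. For a function $f$, let $\|f\|_G$ be the least norm of a vector $u$ such that $f(z)=\langle u,\psi(z)\rangle$ for all $z$. Tensor products and direct sums show that products and mixtures of kernels are kernels, and give the following rules.

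- **(K1)** $\|G(x,\cdot)\|_G\le1$.
- **(K2)** $\|ff'\|_{GG'}\le\|f\|_G\|f'\|_{G'}$.
- **(K3)** If $G=\int G_t\,d\nu(t)$ is a mixture, then $\|\int f_t\,d\nu\|_G^2\le\int\|f_t\|_{G_t}^2\,d\nu$. In particular, $\|f\|_G\le w^{-1/2}\|f\|_{G'}$ if $G'$ has weight $w$ in $G$.

**Definition B.2.** At a gate $v$, a matrix $\Psi$ has *row cost* $\alpha$ over $G$ if
$$\Psi(x,y)=\sum_{j:\,x_j=1}f_{x,j}(y),$$
where $j$ ranges over leaves below $v$, each $f_{x,j}(y)$ vanishes when $y_j=1$, and for every $x$
$$\sum_{\text{groups }g}\ \max_{s_j=\pm1}\Big\|\sum_{j\in g}s_jf_{x,j}\Big\|_G^2\le\alpha^2 .$$
Terms not appearing in the decomposition are zero. The *column cost* is the row cost of the transpose. A matrix has *cost* $(\alpha,\beta)$ if it is the sum of one of row cost $\alpha$ and one of column cost $\beta$.

Costs are upper bounds. They satisfy the triangle inequality, and they add in squares for matrices that use disjoint groups. Rule (K2) also gives:

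- **(K4)** Suppose $\Psi$ has cost $(\alpha,\beta)$ over $G$, and every row and column of $\Phi$ has $G'$-norm at most $c$. Then $\Phi\Psi$ has cost $(c\alpha,c\beta)$ over $GG'$.

The next lemma describes the data kept on a random set of actions.

**Lemma B.3.** *Let $G_1,\dots,G_A$ be kernels, $d_a=1-G_a$ and $0<\rho\le1$. Then*
$$P_t=\exp\Big(-t\sum_ad_a\Big),\qquad\bar P=\int_0^\rho P_t\,\frac{dt}{2\sqrt{\rho t}}$$
*are kernels. For all $a,x,f$, all $0<t\le1$ and all $0\le\tau\le\rho$,*
$$\|fP_t(x,\cdot)\|_{P_t}\le\sqrt{2/t}\,\|f\|_{G_a},\qquad\Big\|f\int_0^\tau P_t(x,\cdot)\,dt\Big\|_{\bar P}\le\sqrt{8\rho}\,\|f\|_{G_a}.$$

*Proof.* Let $m$ be Poisson with mean $t$. Then $e^{-td_a}=\mathbb E\,G_a^m$ is a kernel, and hence so are $P_t$ and $\bar P$. Also
$$fe^{-td_a(x,\cdot)}=\mathbb E\big[(m/t)\,f\,G_a(x,\cdot)^{m-1}\big],$$
where the term $m=0$ is zero. By (K1)–(K3), its squared norm over $e^{-td_a}$ is at most $\mathbb E(m/t)^2\,\|f\|_{G_a}^2=(1+1/t)\|f\|_{G_a}^2$. The other factors of $P_t(x,\cdot)$ have norm at most 1 over their own kernels. This proves the first bound.

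For the second, apply (K3) with $f_t=2\sqrt{\rho t}\,[t\le\tau]\,fP_t(x,\cdot)$. ∎

### B.3 The cost of the formula

Let $E_v(x,y)=x_v(1-y_v)$. The *height* of $v$ is the number of non-terminal wide gates on a path from $v$ to a leaf, including $v$. Write
$$[p,q]_k=\big(A^{(k+p)/4},\,A^{(k+q)/4}\big),\qquad\lambda=\lceil\log_2(A+1)\rceil+1 .$$

**Lemma B.4.** *Each gate or leaf $v$ of height $k$ has a kernel $G_v$ and a number $c_v$ such that, over $G_v$:*

*(a) $E_v$ has cost $c_v\,(A^{k/2},0)$;*

*(b) $E_v$ and $d_v=1-G_v$ have cost $c_v\,[p,q]_k$ for all integers $p,q\ge0$ with $p+q\ge k-1$.*

*At a leaf, $c_v=1$. If $c$ is the largest value at a child, then $c_v=O(c)$ at a binary gate, $c_v=O(\lambda\sqrt A\,c)$ at a terminal gate, and $c_v=O(\lambda c)$ at any other wide gate.*

*Proof.* We use induction from the leaves. The condition on $p,q$ is symmetric, so (b) also holds for the transpose $E_v^{\top}$.

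*Leaves.* Take $G_j=[x_j=y_j]$. The function $1-y_j$ has norm 1, so $E_j$ has cost $(1,0)$. Also $d_j=E_j+E_j^\top$.

*Binary gates.* Call the children 1 and 2. Put $I=[x_1=y_1][x_2=y_2]$ and $G_v=I(G_1+G_2)/2$. The gate is monotone, so $E_v=1$ implies $E_1=1$ or $E_2=1$. Hence
$$E_v=E_vE_1+E_v(1-E_1)E_2,$$
$$d_v=E_1+E_1^\top+[x_1=y_1](E_2+E_2^\top)+I(d_1+d_2)/2 .$$
Any function of $(z_1,z_2)$ bounded by 1 has $I$-norm at most 2. Rules (K3) and (K4) now give (a) and (b).

*Wide gates: the kernel.* Let $\iota(z)$ be the first true child of $v$, or $A+1$ if there is none. Embed $\{1,\dots,A+1\}$ in a dyadic interval with $\lambda$ levels of subdivision. Let $I(x,y)$ be the fraction of levels at which $\iota(x)$ and $\iota(y)$ lie in the same dyadic interval. This is a kernel.

Every interval is a disjoint union of at most $2\lambda$ dyadic ones, so its indicator has $I$-norm at most $2\lambda$. By averaging over level sets, the same bound holds for every unimodal function of $\iota$ with values in $[0,1]$.

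With $G_{A+1}=1$ and $\rho=A^{-1/2}$, define the kernels
$$J_1=\sum_{a=1}^{A+1}[\iota(x)=\iota(y)=a]\,G_a,\qquad J_2=\frac1A\sum_{a=1}^AG_a,$$
$$J=\frac{1+J_1+J_2}3,\qquad P=\frac{1+P_\rho+\bar P}3,\qquad G_v=IJP .$$
At a terminal gate, take $P=1$ instead. The vector for $J_1$ is $|\iota(z)\rangle\otimes\psi_{\iota(z)}(z)$, so

$$
\big\|[\iota=a]f\big\|_{J_1}\le\|f\|_{G_a}. \tag{4}
$$

The constant function 1 has norm $O(\lambda)$ over $I$, and norm $O(1)$ over $J$ and over $P$. Unused factors of $G_v$ can be appended at these prices.

*Step 1: the cost of $1-P_\tau$ at a non-terminal gate.* For $0\le\tau\le\rho$,
$$1-P_\tau=\sum_ad_a\int_0^\tau P_t\,dt .$$
By Lemma B.3, each summand has cost $\sqrt{8\rho}\,c\,[p,q]_{k-1}$ over $\bar P$. Different children use disjoint groups, and $\sqrt{\rho A}=A^{1/4}$. Therefore

$$
1-P_\tau\ \text{ has cost }\ \sqrt8\,c\,[p,q]_k\ \text{ over }\bar P. \tag{5}
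$$

By averaging over $\tau$, the same holds for $1-P$.

*Step 2: one-sided matrices.* Call $\Phi$ *one-sided* if it is a $[0,1]$-valued function of $(\iota(x),\iota(y))$ that is unimodal in each argument and vanishes unless $\iota(x)<\iota(y)$. The matrix $E_v$ is one-sided. If $\iota(x)=a<\iota(y)$, then $E_a(x,y)=1$. Hence
$$\Phi=\Phi\Psi,\qquad\text{where }\Psi=\sum_{a\le A}[\iota(x)=a]\,E_a .$$

For each $x$, at most one child contributes to $\Psi$. By (K3), its row cost over $J_2$ is $\sqrt A$ times the bound in (a) for a child. By (K4), $\Phi$ has cost $O(\lambda c)(\sqrt A,0)$ at a terminal gate, and $O(\lambda c)(A^{k/2},0)$ at any other wide gate. This proves (a). At a terminal gate, where $k=0$, it also gives the bound in (b) for every one-sided matrix.

At a non-terminal gate, write instead
$$\Phi=\Phi\Psi P_\rho+\Phi(1-P_\rho).$$
The second term has cost $O(\lambda c)[p,q]_k$, by (5) and (K4).

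For the first term, suppose each $E_a$ has cost $(\alpha,\beta)$. In the row part of $\Psi P_\rho$, only the child $\iota(x)$ contributes. By Lemma B.3, this part costs $\sqrt2A^{1/4}\alpha$ over $P_\rho$. In the column part, all $A$ children contribute. By (4), (K1) and (K2), it costs $A^{1/2}\beta$ over $J_1P_\rho$. So $\Phi\Psi P_\rho$ has cost
$$O(\lambda)\,\big(A^{1/4}\alpha,\ A^{1/2}\beta\big).$$
If $q\ge1$, use (b) for the children with $(\alpha,\beta)=c\,[p,q-1]_{k-1}$. If $q=0$, then $p\ge k-1$, and we use (a) with $(\alpha,\beta)=c\,(A^{(k-1)/2},0)$. In both cases the cost is $O(\lambda c)[p,q]_k$.

Thus every one-sided matrix, including $E_v$, satisfies the bound in (b). So does its transpose.

*Step 3: the cost of $d_v$.* Expanding $1-IJP$ gives

$$
\begin{aligned}
d_v={}&(1-I)+\tfrac13I\,[\iota(x)\ne\iota(y)]+\tfrac13I\sum_{a\le A}[\iota(x)=\iota(y)=a]\,d_a\\
&+\tfrac13I\,\frac1A\sum_{a\le A}d_a+IJ(1-P).
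\end{aligned}
$$

Each of the first two terms is a one-sided matrix plus its transpose, so Step 2 applies.

The sum in the third term has cost $c\,[p,q]_k$ over $J_1$. This follows from (4), since at most one child contributes to each row or column. The average in the fourth term has the same cost over $J_2$, by (K3), whether the children lie in one group or in disjoint groups. Rules (K1) and (K4) handle the factor $I$ in both terms.

The last term vanishes at a terminal gate. Otherwise it has cost $O(c)[p,q]_k$, by Step 1, (K1) and (K4). ∎

The root has height $k=H-2$, and the formula has depth $O(H\log K)$. Taking $p=q=\lfloor k/2\rfloor$, we find that $E_{\rm root}$ has cost $(\alpha,\alpha)$ with

$$
\alpha=\Lambda^{O(H)}A^{1/2+(k+\lfloor k/2\rfloor)/4}. \tag{6}
$$

The factor $A^{1/2}$ comes from the terminal gates. If the last decision is binary, they can be treated as binary gates and the factor disappears.

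### B.4 From costs to simulator calls

**Proof of Lemma 4.3.** The input is a string $X$ indexed by pairs $e=(\omega,v)$ of a scenario and an action node. The entry $X_e$ is the observation produced at $v$, or the success bit if $v$ has stage $H$. Reading it takes $O(H)$ calls.

The string determines the leaf assignment $x$. We consider the root value as a partial function, defined on strings satisfying parts 2 and 3 of Lemma 4.2. In such a string, each scenario reaches at most $\mu=\Lambda^{O(H)}$ terminal gates, counting copies.

Let $\mathrm{pre}_X(\omega,v)$ list the entries of $\omega$ at the action nodes strictly above $v$. This list determines whether $\omega$ reaches $v$. For every true leaf $j$, choose a scenario that makes it true. Let $\mathrm{path}(j)$ be the $H$ indices of that scenario along the path to $j$.

Take the row part $\sum_jf_{x,j}(y)$ of $E_{\rm root}$. Identify each function with its minimum-norm representing vector for the root kernel. This identification is linear. Define
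$$u_{X,e}=|\mathrm{pre}_X(e)\rangle\otimes\sum_{j:\,e\in\mathrm{path}(j)}f_{x,j},\qquad v_{Y,e}=[e\text{ is reached in }Y]\;|\mathrm{pre}_Y(e)\rangle\otimes\psi(y).$$

Consider the contribution of a leaf $j$ to $\sum_{e:X_e\ne Y_e}\langle u_{X,e},v_{Y,e}\rangle$. If $X$ and $Y$ differ on $\mathrm{path}(j)$, only the first differing index contributes. That index is reached in $Y$, so the contribution is $f_{x,j}(y)$. If they agree on the path, then $y_j=1$, and both the contribution and $f_{x,j}(y)$ are zero. The sum therefore equals the row part.

Clearly $\sum_e\|v_{Y,e}\|^2\le B$. Each $u_{X,e}$ involves at most $\mu$ groups, so
$$\|u_{X,e}\|^2\le\mu\sum_g\Big\|\sum_{j\in g:\,e\in\mathrm{path}(j)}f_{x,j}\Big\|^2 .$$
As $e$ ranges over one stage, the inner index sets partition the true leaves of $g$. Give each part an independent random sign and average. This shows that the squared norms of the parts sum to at most the maximum in Definition B.2. Hence $\sum_e\|u_{X,e}\|^2\le H\mu\alpha^2$.

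Rescale $u$ and $v$ by reciprocal factors so that both bounds become $\alpha\sqrt{H\mu B}$. Treat the column part symmetrically, and take direct sums. Since $E_{\rm root}=1$ when $X$ is positive and $Y$ is negative, (Q3) gives an algorithm with $O(\alpha\sqrt{H\mu B})$ queries. Now use (6). ∎

**Proof of Theorem 5.2(b) and of the upper bound in Theorem 5.1.** For every first action $a$ and every positive multiple $\theta\le1$ of $\epsilon/4$, draw $O(\log(A/\epsilon))$ independent filtered trees in advance. With probability $0.99$, for every pair $(a,\theta)$, a majority of these trees satisfy Lemma 4.2.

Given $a$, evaluate its trees by Lemma 4.3 with reduced error. Output the largest $\theta$ accepted by a majority, or 0 if there is none. This estimates $Q(a)$ within $3\epsilon/8$.

Apply (Q2) to these estimates, after decreasing $\epsilon$ by a constant factor. The exponent of $A$ is at most $1+3(H-2)/8=(3H+2)/8$.

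Classically, evaluate each tree by following its scenarios, and stop if more than $B$ entries are needed. Doing so for all $A$ first actions takes $\Lambda^{O(H)}A\Omega^{H-1}$ calls. ∎

## Appendix C. Lower bounds

### C.1 The hard environments

Put $d=H-1$, $n_o=\Omega^d$ and $n_a=A^{d-1}$. Let $k$ be the least multiple of 4 with $k\ge\ln(n_an_o)+8$, and let $\lambda=6k^2\epsilon$. For fixed $H$ we have $k=O(\log\Omega)$, so a small enough $c_H$ ensures $2^{d+1}\lambda^2\le1$.

A *row* specifies an observation for each prefix $(a_2,\dots,a_i)$ with $1\le i\le d$, the prefix being empty for $i=1$. It also specifies a sign $\sigma_{\mathbf a}$ for each of the $n_a$ sequences $\mathbf a=(a_2,\dots,a_d)$. Write $\mathbf o(\mathbf a)$ for the $d$ observations along $\mathbf a$. A *cell* is a pair $(\mathbf a,\mathbf o)$, and the row *hits* it if $\mathbf o(\mathbf a)=\mathbf o$.

The environment holds $A-1$ tables with equally many rows. Its hidden state consists of a uniformly random row index and the actions so far. A first action $a_1<A$ selects table $a_1$, and observations are read from the hidden row of that table. The last action guesses $\sigma_{\mathbf a}$. The return is 1 for a correct guess and 0 otherwise.

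The first action $A$ gives a known return, specified below. Each simulator call reads at most one row. The *value* of a table is $Q(a_1)$ for the action that selects it.

Give each cell an angle $\varphi_{\mathbf a,\mathbf o}$. Let $D_\varphi$ be the following distribution on rows. All observations are independent and uniform. Given these, the signs are independent, and $\sigma_{\mathbf a}$ has mean $\lambda\cos\varphi_{\mathbf a,\mathbf o(\mathbf a)}$.

For $b\in\{0,1\}$, an angle of *type* $b$ is uniform on $\{2\pi(j+b/2)/k:0\le j<k\}$. Write $\mathbb E_b$ for its expectation. For an integer $m$,

$$
(\mathbb E_1-\mathbb E_0)\,e^{im\varphi}=-2\,[m\text{ is an odd multiple of }k]. \tag{7}
$$

Let $m_b=\mathbb E_b|\cos\varphi|$. Since $4\mid k$, summing geometric series gives $m_0=\frac2k\cot\frac\pi k$ and $m_1=\frac2k\csc\frac\pi k$. Hence
$$m_1-m_0=\frac2k\tan\frac\pi{2k}\ge\frac3{k^2}.$$

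For $z\in\{0,1\}^{n_a}$, draw a *$z$-table* as follows. First draw each $\varphi_{\mathbf a,\mathbf o}$ independently with type $z_{\mathbf a}$. Then draw independent rows from $D_\varphi$.

**Lemma C.1.** *Let $v=\frac12+\frac\lambda2(m_0+k^{-2})$. If $\Omega\ge\Omega_H$ and there are enough rows, then with probability $0.99$ a $z$-table has value at most $v$ when $z=0$, and at least $v+3\epsilon$ when $z\ne0$.*

*Proof.* Take enough rows that their empirical distribution is within $\lambda/(4k^2)$ of $D_\varphi$ in total variation, with probability $0.999$. The value is then within $\lambda/(4k^2)$ of
$$\frac12+\frac\lambda2\max_\pi\frac1{n_o}\sum_{\mathbf o}\big|\cos\varphi_{\pi(\mathbf o),\mathbf o}\big|,$$
where $\pi$ ranges over deterministic policies for $a_2,\dots,a_d$. There are at most $A^{2n_o/\Omega}$ of them.

Let $z=0$. By Hoeffding's inequality, each average exceeds $m_0+1/(2k^2)$ with probability at most $e^{-n_o/(2k^4)}$. The union bound tends to zero as $\Omega\to\infty$, because $A\le\Omega$ and $k=O(\log\Omega)$.

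If $z_{\mathbf a}=1$, consider the policy that always plays $\mathbf a$. Its average is at least $m_1-1/(2k^2)$, except with probability $e^{-n_o/(2k^4)}$. The value is then at least $v+\lambda/(2k^2)=v+3\epsilon$. ∎

Let $f$ be the partial function on tables that is 0 at values at most $v$, and 1 at values at least $v+3\epsilon$. Give the first action $A$ the return $v+3\epsilon/2$. An $\epsilon$-optimal first action then reveals the OR of $f$ over the $A-1$ tables.

### C.2 Quantum lower bound

The proof uses two auxiliary lemmas from Section C.4.

**Proof of Theorem 5.3.** Suppose $T$ quantum queries to rows compute $f$. If the rows are independent with distribution $D$, the acceptance probability is a polynomial of degree at most $2T$ in $D$, by (Q5). It is bounded by 1 on the probability simplex. Let $p(\varphi)$ be its value at $D_\varphi$. This is a trigonometric polynomial in the angles.

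*Growth at complex angles.* Choose $r$ cells with distinct action sequences. Allow their angles to be complex with imaginary parts in $[-1,1]$, and keep all other angles real. The entries of $D_\varphi$ still sum to 1.

At a chosen cell, $w=\lambda\cos\varphi$ has $|w|\le2\lambda$, so
$$\tfrac12\big(|1+w|+|1-w|\big)\le\sqrt{1+|w|^2}\le e^{2\lambda^2}.$$
At every other cell the left side equals 1. Let $Z$ count the chosen cells hit by uniform observations. Summing over signs and applying Lemma C.2,
$$\|D_\varphi\|_1\le\mathbb Ee^{2\lambda^2Z}\le1+2^{d+1}\lambda^2r/n_o .$$
Lemma C.3 now gives

$$
|p(\varphi)|\le e^{\sqrt{r_0r}},\qquad r_0=2^{d+4}T^2\lambda^2/n_o. \tag{8}
$$

Shift the contours of integration in the $r$ chosen angles. This bounds the Fourier coefficient of frequency $m\in\mathbb Z^r$ by $e^{-\|m\|_1+\sqrt{r_0r}}$. By (7), applying $\mathbb E_1-\mathbb E_0$ in each chosen angle therefore gives

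$$
\big|(\mathbb E_1-\mathbb E_0)^{\otimes r}p\big|\le(5e^{-k})^r\,e^{\sqrt{r_0r}}, \tag{9}
$$

for all real values of the other angles.

*A low-degree approximation of OR.* Let $g(z)$ be the acceptance probability on a $z$-table. By Lemma C.1, $g$ approximates OR within $0.35$. Write
$$g(z)=\sum_Ug_U\prod_{\mathbf a\in U}z_{\mathbf a}.$$
The coefficient $g_U$ is obtained from $p$ by applying $\mathbb E_1^{\otimes n_o}-\mathbb E_0^{\otimes n_o}$ to the angles of each $\mathbf a\in U$, and $\mathbb E_0$ to all other angles.

Each of these differences telescopes into $n_o$ terms. Each term applies $\mathbb E_1-\mathbb E_0$ to one cell and averages over the other cells. For $|U|=r$, (9) thus gives
$$|g_U|\le(5n_oe^{-k})^re^{\sqrt{r_0r}}.$$
Consequently,
$$\sum_{|U|>r_0}|g_U|\le\sum_{r\ge1}\big(5e\,n_an_oe^{-k}\big)^r<0.01 .$$

Dropping these terms leaves a polynomial of degree at most $r_0$ that approximates OR within $0.36$. By (Q5), $r_0\ge c\sqrt{n_a}$. Hence $T\ge c'n_a^{1/4}n_o^{1/2}/\lambda$, where $c'>0$ depends only on $H$.

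By (Q4), a planner needs a further factor of order $\sqrt{A-1}$. Since $\sqrt A\,n_a^{1/4}=A^{H/4}$ and $\lambda=O(\epsilon\log^2\Omega)$, the theorem follows. ∎

### C.3 Classical lower bound

**Proof of the lower bound in Theorem 5.1.** Let $z$ have a single 1, at $\mathbf a$. Compare $n_o$ rows of a $0$-table with $n_o$ rows of a $z$-table. Their observations have the same distribution.

By (7), the two types of angle give the same moments of $\cos\varphi$ below order $k$. Given the observations, the signs therefore also have the same distribution, unless $k$ rows hit one cell of $\mathbf a$. That event has probability at most
$$\binom{n_o}kn_o^{1-k}\le n_o/k!<0.01 .$$

Suppose a planner makes at most $(A-1)n_o/100$ calls, and run it on independent $0$-tables. By averaging and Markov's inequality, some fixed table is read more than $n_o$ times with probability at most $0.01$. Replace that table by a $z$-table, and couple the first $n_o$ distinct rows read from it. The output distribution changes by at most $0.02$.

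By Lemma C.1, a $0$-table has value at most $v$ with probability $0.99$. The failure bound in its proof is superpolynomially small in $\Omega$, and the number of rows is arbitrary. We may therefore take this probability to be at least $1-0.01/A$.

The planner must then choose action $A$ with probability at least $0.65$ before the replacement, and at most $0.35$ after it. This is a contradiction. ∎

### C.4 Auxiliary lemmas

**Lemma C.2.** *Let $A\le\Omega$ and $0\le s\le2^{-d}$. Fix $r$ cells with distinct action sequences, and let $Z$ count those hit by a row with independent uniform observations. Then $\mathbb Ee^{sZ}\le1+2^dsr/\Omega^d$.*

*Proof.* Consider a partial history $h=(o_1,a_2,\dots,o_{j-1},a_j)$, with $i=d-j+1$ observations remaining. Let $r_h$ count the chosen cells that extend $h$. Their action sequences are distinct, so $r_h\le A^{i-1}$. Let $Z_h$ count those whose last $i$ observations agree with the row. We prove by induction on $i$ that
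$$\mathbb Ee^{sZ_h}\le1+2^isr_h/\Omega^i .$$

Condition on the next observation $o$, and let $r_{h,o}$ count the cells that continue with it. If $i=1$, then $Z_h=r_{h,o}$. Otherwise $Z_h$ is the sum over $a$ of the independent variables $Z_{(h,o,a)}$. In both cases, the conditional expectation of $e^{sZ_h}$ is at most $e^{x_o}$, where
$$x_o=2^{i-1}sr_{h,o}/\Omega^{i-1}\le1 .$$
Use $e^{x_o}\le1+2x_o$ and average over $o$. The empty history gives the lemma. ∎

The last lemma is a form of Baran's bound [16]. We include a direct proof.

**Lemma C.3.** *Let $P$ be a polynomial of degree at most $n$, bounded by 1 in absolute value on the probability simplex. If a complex vector $D$ has entries summing to 1, then*
$$|P(D)|\le\exp\Big(n\sqrt{2(\|D\|_1-1)}\Big).$$

*Proof.* Write $\|D\|_1=\cosh t$ with $t\ge0$, so that $t\le\sqrt{2(\|D\|_1-1)}$. If $t=0$, then $D$ is a probability vector. Otherwise define real numbers by
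$$\alpha_j+\beta_j\cosh t=\operatorname{Re}D_j,\qquad\alpha_j\cosh t+\beta_j=|D_j|,\qquad\gamma_j\sinh t=\operatorname{Im}D_j .$$
These equations give $\alpha_j\ge0$ and $\alpha_j^2=\beta_j^2+\gamma_j^2$. Summing them over $j$ gives $\sum_j\alpha_j=1$ and $\sum_j\beta_j=\sum_j\gamma_j=0$.

Thus $w_j(\varphi)=\alpha_j+\beta_j\cos\varphi+\gamma_j\sin\varphi$ defines a probability vector for every real $\varphi$, and $w(it)=D$. The function $e^{in\varphi}P(w(\varphi))$ is a polynomial in $e^{i\varphi}$, bounded by 1 on the unit circle. The maximum principle at $e^{i\varphi}=e^{-t}$ gives $|P(D)|\le e^{nt}$. ∎
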